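\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite Sample Analysis of Off-Policy Evaluation\\ under Small-Set Expansion in Markov Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation estimates the value function of one policy from a trajectory of another. Finite sample bounds for the \emph{Gradient-based Temporal Difference (GTD)} algorithms depend on the mixing time of the trajectory, but they also divide by a singular value that can vanish even for independent data. We show that a property of the behavior chain can replace this singular value: the chain should leave rare sets of states quickly. (1) Under this property, the GTD saddle point objective with a thresholded dual variable evaluates every target policy with bounded importance weights, with an arbitrary and possibly misspecified function class. The rate is $T^{-1/2}$ and the error is linear in the horizon. No completeness, concentrability or nonsingularity is assumed. (2) The bound is sharp for two-element classes, and a converse holds for every finite reversible chain. Under the usual mixing time, the cost can be exponential in the horizon. (3) With $d$ linear features, a new algorithm needs $\mathcal O(d)$ memory and time per step, and it converges where GTD cannot identify the value function. (4) The same theorem lowers the sample complexity of batch $Q^*$ learning with only realizability, in the setting of Xie and Jiang, from $C^2H^8/\epsilon^4$ to $CH^4/\epsilon^2$, where $C$ is the coverage coefficient and $H$ is the horizon.
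\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) methods rely on policy evaluation, that is, on estimating the discounted reward that a policy collects from each state. Running every candidate policy is expensive. One would rather evaluate a \emph{target} policy from a trajectory already produced by a \emph{behavior} policy. In a large state space the estimate must come from a restricted function class. The GTD algorithms \cite{gtd,gtd2} were designed for this combination of off-policy data and function approximation.

Liu et al.\ \cite{liu} wrote GTD as a saddle point method and analyzed it for independent samples. Wang, Chen, Liu, Ma and Liu \cite{wang} extended the analysis to Markov data. They asked how many samples a prescribed evaluation error requires, identified the mixing of the data as a central factor, and left nonlinear approximation as future work.

Their off-policy bound assumes that a certain matrix $A$ is nonsingular, and it deteriorates as $A$ approaches singularity. Fast mixing does not prevent this, since $A$ can be zero on two independently sampled states. Nor is such an assumption easy to remove. Suppose that the class contains the true value function and that the data cover the states of the target policy. Every algorithm may still need exponentially many samples in the horizon \cite{foster,jia}. Is there a mixing property of the behavior chain which by itself makes off-policy evaluation tractable? If so, which one, and what is the sample complexity?

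In this paper we show that the property is \emph{small-set expansion}: a chain started in a set of small stationary probability should be likely to leave it. The argument has three steps. (1) A target policy with bounded importance weights cannot stay in a set that the behavior chain leaves quickly. (2) Hence the Bellman equation obeys a maximum principle at a scale that samples can see. If a candidate function is wrong, its Bellman residual has a definite average sign on the states where it is most wrong. (3) These states can be found by thresholding the difference of two candidates. It therefore suffices to pass the dual variable of GTD through a threshold.

Let $H=1/(1-\gamma)$ be the horizon, $\rho$ a bound on the importance weights, and $\pi$ the stationary distribution of the behavior chain. Our conclusions are as follows.
\begin{enumerate}
\item Suppose, for instance, that the behavior chain satisfies a logarithmic Sobolev inequality with constant $\tau\ge1$. For any finite class $\cF$, a trajectory of length $T$ gives, with probability $1-\delta$,
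\begin{equation}\label{eq:intro}
\|\hat f-V\|_\pi=\mathcal O\Bigg(H\rho^{\frac{\tau+1}{2}}\bigg[\min_{f\in\cF}\|f-V\|_\pi+\sqrt{\frac{\tau\log(|\cF|T/\delta)}{T}}\bigg]\Bigg).
\end{equation}
The same bound holds under a weaker condition that we call expansion time $\tau$.
\item For chains with expansion time $\tau$, the factor $H\rho^{(\tau+1)/2}$ in the statistical term is optimal. For every finite reversible chain, the expansion of its small sets bounds the sample complexity from both sides.
\item For linear features, an algorithm with the per-step cost of GTD attains the rate $T^{-1/2}$, up to logarithms, with no condition on $A$.
\item The analysis also applies to learning a near-optimal policy. It improves the $\epsilon^{-4}$ sample complexity of \cite{xie} to $\epsilon^{-2}$.
\end{enumerate}
We close with two examples, one of them a nonlinear control system of arbitrary dimension.

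\section{Preliminaries}
This section fixes the notation, recalls the GTD objective and reviews earlier work.

\subsection{Gradient-based TD algorithms}
Consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A$ and discount $\gamma\in(0,1)$. The behavior policy $\mu_b$ and the target policy $\mu$ induce state kernels $P_b$ and $P_\mu$. We observe $T$ consecutive transitions $\xi=(s,a,r,s')$ of $\mu_b$, started from a stationary distribution $\pi$ of $P_b$. The importance weight $W=\mu(a|s)/\mu_b(a|s)$ is known, and $\E[W\mid s]=1$. The value function $V$ of $\mu$ is the fixed point of the Bellman operator $(\cT f)(s)=\E[W(r+\gamma f(s'))\mid s]$.

Functions of the state are bounded and measurable. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. A \emph{density} is a function $w\ge0$ with $\|w\|_1=1$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

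Let $\Delta(f,\xi)=W(f(s)-r-\gamma f(s'))$ be the weighted temporal difference. Up to the sign of the dual variable, GTD2 solves \cite{liu}
\begin{equation}\label{eq:L}
\min_f\max_y\ L(f,y),\qquad L(f,y)=\E\big[y(s)\Delta(f,\xi)-\tfrac12y(s)^2\big],
\end{equation}
with $f$ and $y$ in the span of features $\phi(s)\in\mathbb R^d$. The solution is determined by the matrix $A=\E[W\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$, provided that $A$ is nonsingular. We keep the objective \eqref{eq:L} and change the dual class, using the soft threshold
\[
S_c(t)=\operatorname{sign}(t)\,(|t|-c)_+ .
\]

\subsection{Related work}
Guarantees for off-policy evaluation usually need more than \emph{realizability}, which is the condition $V\in\cF$. Linear methods need a nonsingular $A$ \cite{liu,wang,perdomo,amortila}, and their approximation error can be arbitrarily amplified \cite{kolter}. Methods for general classes need closure under the Bellman operator (completeness) \cite{antos,chenjiang} or a model of the occupancy ratio \cite{uehara,laan}. Trajectories suffice under concentrability if the action values of \emph{all} policies are linear \cite{tkachuk}. Realizability and concentrability alone do not suffice \cite{foster}, even with trajectories \cite{jia}. Truncated importance sampling uses mixing in place of a function class, but its rate is slower than $T^{-1/2}$ \cite{hu}.

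The closest work is that of Xie and Jiang \cite{xie}. They learn $Q^*$ from realizability alone when every transition probability is bounded by a multiple of the data distribution. Their tournament compares pairs of candidates on a partition of the state space and needs order $\epsilon^{-4}$ samples. Jia et al.\ \cite{jia} explain this result by the concentrability of an aggregated model, which depends on the function class and the target policy. A tournament based on least-squares TD has rate $\epsilon^{-2}$, but again needs nonsingular matrices \cite{liu25}. We take the idea of pairwise comparison from \cite{xie}. Our condition allows unbounded transition densities and does not involve the function class.

Several tools are borrowed. Testing the Bellman equation against a chosen family of functions is developed in \cite{uehara,zanette}. Truncated test functions are the classical route to maximum principles for elliptic equations \cite{stampacchia}. Definition \ref{def:profile} is a variant of the spectral profile \cite{goel}. The norm $\|\cdot\|_\Lambda$ below and its thresholded maximizers are familiar from distributionally robust optimization \cite{duchi}.

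\section{Main Theorems}

Theorem \ref{thm:general} is a finite sample bound for a general saddle point problem of the form \eqref{eq:L}. Theorems \ref{thm:ope} and \ref{thm:linear} concern off-policy evaluation, and Theorem \ref{thm:lower} gives lower bounds. Full proofs are in Section \ref{sec:supp}.

\begin{assumption}[Bounded data]\label{a:bounded}
Rewards satisfy $|r|\le1$, and $\cF$ is a finite class of functions with values in $[0,1]$. The weights satisfy $W\le\rho$ and $\E[W^2\mid s]\le1+\chi$, where $\rho\le\infty$ and $\chi<\infty$.
\end{assumption}

If $\rho$ is finite, one can take $1+\chi=\rho$. Rewards in $[0,R_{\max}]$ are brought to this scale by dividing by $R_{\max}H$. Our bounds allow misspecification, so an infinite class can be replaced by a finite cover.

\begin{assumption}[Relaxation time]\label{a:rel}
For a known $\trel\ge1$ and all $f$, we have $\operatorname{Var}_\pi(f)\le\trel\ip{f}{(I-P_b)f}$.
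\end{assumption}

The chain need not be reversible. The next definition measures how well it retains concentrated distributions.

\begin{definition}\label{def:profile}
For $\Lambda\ge1$ let $\cK_\Lambda=\{w\ge0:\|w\|_1\le1,\ \|w\|_\pi^2\le\Lambda\}$. The \emph{retention profile} of the behavior chain and the associated norm are
\[
\vartheta(\Lambda)=\frac1\Lambda\sup_{w\in\cK_\Lambda}\ip{w}{P_bw},
\qquad
\|u\|_\Lambda=\sup_{w\in\cK_\Lambda}\ip{w}{|u|}.
\]
For a set $E$ with $\pi(E)>0$, let $\ret(E)=\Pr(s'\in E\mid s\in E)$ under the behavior policy. For $p\in(0,1]$, let $v(p)=\inf\{\pi(E):\ret(E)\ge p\}$.
\end{definition}

The choice $w=|u|/\|u\|_\pi$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\|u\|_\pi\le\|u\|_\Lambda\le\sqrt\Lambda\,\|u\|_\pi .
\end{equation}

\begin{assumption}[Small-set expansion]\label{a:sse}
The number $\Lambda\ge1$ satisfies $\vartheta(\Lambda)\le\max\{1/\rho,\,1-2\chi\}$.
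\end{assumption}

Informally, sets of probability $1/\Lambda$ are retained with probability at most $1/\rho$. The following proposition makes this precise and relates it to other notions of mixing.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] If $0<\pi(E)\le1/\Lambda$, then $\ret(E)\le\vartheta(\Lambda)$. Conversely, if $v(p)>0$, then $\vartheta(\Lambda)\le2\sqrt p+2/(v(p)\Lambda)$.
\item[(ii)] With $\zeta=1-1/\trel$, we have $\vartheta(\Lambda)\le\zeta+(1-\zeta)/\Lambda$.
\item[(iii)] Say that the chain has \emph{expansion time} $\tau\ge1$ if $\ip{w}{P_bw}\le\|w\|_\pi^{2-2/\tau}$ for all densities $w$. Then $\vartheta(\Lambda)\le\Lambda^{-1/\tau}$, and Assumption \ref{a:rel} holds with $\trel=\tau$.
\item[(iv)] The logarithmic Sobolev inequality $\operatorname{Ent}_\pi(f^2)\le\tau\ip{f}{(I-P_b)f}$, with $\tau\ge1$, implies expansion time $\tau$. The hypercontractive inequality $\ip{f}{P_bg}\le\|f\|_{1+a}\|g\|_{1+a}$, with $0\le a<1$, implies expansion time $(1+a)/(1-a)$.
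\end{enumerate}
\end{proposition}

Thus a chain with expansion time $\tau$ satisfies Assumption \ref{a:sse} with $\Lambda=\rho^\tau$. If $\chi<1/2$, one can also take $\Lambda=(1-2\chi)^{-\tau}$.

\subsection{Finite Sample Bound for the Thresholded Saddle Point Problem}

To cover evaluation and control together, let $\pi$ be a distribution on any space $\mathcal X$. Let $\cT$ be an operator on bounded functions, possibly nonlinear, with a bounded fixed point $f^*$. Let $\cF$ be a finite class of functions from $\mathcal X$ to $[0,1]$. We require three conditions.
\begin{enumerate}
\item[(G1)] The samples $\xi_1,\dots,\xi_n$ form a stationary Markov chain whose kernel has norm at most $1/16$ on mean-zero square-integrable functions. Each sample contains a point $x$ with law $\pi$.
\item[(G2)] For each $f\in\cF$ we can compute $\Delta(f,\xi)$ with $\E[\Delta(f,\xi)\mid x]=(f-\cT f)(x)$ and $\E[\Delta(f,\xi)^2\mid x]\le\sigma^2$, where $\sigma\ge1$.
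\item[(G3)] For all bounded $f,g$ there is a Markov kernel $P$ such that $|\cT f-\cT g|\le\gamma P|f-g|$ and
\begin{equation}\label{eq:escape}
\ip{w}{Pw}\le\Lambda\qquad\text{for all }w\in\cK_\Lambda .
\end{equation}
\end{enumerate}

Fix $\delta\in(0,1)$ and let $B=\lceil2\log_2(|\cF|^2(n+1)^2/\delta)\rceil$. Form $B$ groups of $\lfloor n/B\rfloor$ consecutive samples. Let $\hat L(f,y)$ be the median of the group averages of $y(x)\Delta(f,\xi)-\frac12y(x)^2$. The estimator is
\begin{equation}\label{eq:est}
\begin{gathered}
\hat f\in\arg\min_{f\in\cF}\ \max_{y\in\cY_f}\hat L(f,y),\\
\cY_f=\big\{\beta S_c(f-g):\ g\in\cF,\ \beta,c\in\{0,\tfrac1n,\dots,1\}\big\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:general}
Suppose (G1)--(G3) hold and $n\ge B$. With probability at least $1-\delta$,
\[
\|\hat f-f^*\|_\Lambda\le H\sqrt\Lambda\,\bigg(3\min_{g\in\cF}\|g-\cT g\|_\pi+100\,\sigma\sqrt{\frac Bn}\bigg).
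\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:general}]
Suppose $f^*\in\cF$ and let $u=f-f^*$. Up to regularization, the weight $w\in\cK_\Lambda$ that attains $\|u\|_\Lambda$ is a multiple of $(|u|-c)_+$. So $|u|$ is at most $c$ plus a multiple of $w$, with equality on the support of $w$. Then \eqref{eq:escape} gives $\ip{w}{P|u|}\le\ip{w}{|u|}$. Hence the residual $f-\cT f$ has inner product at least $\|u\|_\Lambda/H$ with $w\operatorname{sign}(u)$. A multiple of this test function lies close to $\cY_f$, so $\max_yL(f,y)$ is at least of order $\|u\|_\Lambda^2/(H^2\Lambda)$. In contrast, $\max_yL(f^*,y)=0$. The quadratic term of $L$ absorbs the sampling error.
\end{proof}

\textbf{Remark:} (1) The estimator does not use $\Lambda$. (2) The approximation term is the smallest true Bellman residual in the class, although each sample contains only one next state. (3) Condition \eqref{eq:escape} holds with $\Lambda=1$ for on-policy data, where $\pi P=\pi$. It holds with $\Lambda=C$ when $P(x,\cdot)\le C\pi$ for all $x$.

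\subsection{Finite Sample Bounds for Off-Policy Evaluation}

We thin the trajectory as follows. Let $k=\lceil32\trel\rceil$ and $n=\lfloor T/k\rfloor$. Keep one transition, skip an independent uniform number of steps in $\{0,\dots,k-1\}$, and repeat until $n$ transitions are kept.

\begin{theorem}\label{thm:ope}
Suppose Assumptions \ref{a:bounded}--\ref{a:sse} hold and $n\ge B$. Apply \eqref{eq:est} to the kept transitions. With probability at least $1-\delta$,
\[
\|\hat f-V\|_\pi\le\|\hat f-V\|_\Lambda\le H\sqrt{(1+\chi)\Lambda}\,\bigg(6\min_{f\in\cF}\|f-V\|_\pi+200\sqrt{\frac Bn}\bigg).
\]
In particular, if $V\in\cF$, then $T=\widetilde{\mathcal O}\big(\trel(1+\chi)\Lambda H^2\log(|\cF|/\delta)/\epsilon^2\big)$ transitions suffice for error $\epsilon$.
\end{theorem}

Together with Proposition \ref{prop}, this gives \eqref{eq:intro}. For control, take $\mathcal X=\mathcal S\times\mathcal A$ and $\Delta(f,\xi)=f(s,a)-r-\gamma\max_{a'}f(s',a')$. This statistic does not use the behavior probabilities.

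\begin{corollary}\label{cor}
Let $\mathcal A$ be finite and $|r|\le1$. Let $\cF$ be a finite class of $[0,1]$-valued functions that contains $Q^*$. Suppose $\mu_b(a|s)\ge1/\rho$ for all $s,a$, and let $\hat\mu$ be greedy for $\hat f$. Then $\|V^*-V^{\hat\mu}\|_\Lambda\le\epsilon$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{a:rel} holds, $\vartheta(\Lambda)\le1/\rho$, and we thin a trajectory of length $\widetilde{\mathcal O}(\trel\,\rho\Lambda H^4\log(|\cF|/\delta)/\epsilon^2)$.
\item[(b)] We have $\widetilde{\mathcal O}(\rho\Lambda H^4\log(|\cF|/\delta)/\epsilon^2)$ independent transitions with $s\sim\pi$ and $a\sim\mu_b(\cdot|s)$. Here $\pi$ is any distribution, not necessarily stationary, with $P(\cdot\mid s,a)\le\Lambda\pi$ for all $s,a$.
\end{enumerate}
\end{corollary}

The conclusion bounds the loss of $\hat\mu$ from every initial distribution with density at most $\Lambda$. Case (b) is the setting of \cite{xie}, with coverage coefficient $C=\rho\Lambda$. In the same normalization, the bound proved there is $\widetilde{\mathcal O}(C^2H^8\log(|\cF|/\delta)/\epsilon^4)$. Ours has the order that \cite{chenjiang} obtain under completeness.

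The estimator \eqref{eq:est} enumerates $\cF$. For linear features this can be avoided. Suppose $V=\phi^\top\theta^*$ and we want $z_0^\top\theta^*$, for example the value of a state with features $z_0$. Algorithm \ref{alg} maintains an estimate $J$ and a remainder $z$ such that $J+z^\top\theta^*$ is a martingale. It drives $z$ to zero by updating only at states where $|\phi^\top z|$ is close to a record.

\begin{algorithm}[t]
\caption{Thresholded dual TD}\label{alg}
\begin{algorithmic}[1]
\STATE $z\leftarrow z_0$, $J\leftarrow0$. Skip $\ell$ steps of the trajectory before each read below.
\FOR{$t=1,\dots,N$}
\STATE Read $m$ states $s^1,\dots,s^m$, keeping only $M=\max_i|\phi(s^i)^\top z|$.
\STATE Read a transition $(s,a,r,s')$ and set $y=S_{(1-\omega)M}(\phi(s)^\top z)$.
\STATE $z\leftarrow z-\alpha yW\big(\phi(s)-\gamma\phi(s')\big)$, \qquad $J\leftarrow J+\alpha yWr$.
\ENDFOR
\ENSURE $J$
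\end{algorithmic}
\end{algorithm}

Let $t_{\mathrm{mix}}(\eta)=\min\{t\ge1:\E_{s\sim\pi}\|P_b^t(s,\cdot)-\pi\|_{\mathrm{TV}}\le\eta\}$, an averaged form of the mixing time used in \cite{wang}.

\begin{theorem}\label{thm:linear}
Suppose Assumptions \ref{a:bounded} and \ref{a:sse} hold and $t_{\mathrm{mix}}$ is finite. Suppose that $V=\phi^\top\theta^*$ has values in $[0,1]$, that $\E_\pi[\phi\phi^\top]\succeq I/\kappa$, and that $\phi(s)$ and $z_0$ have Euclidean norm at most $1$. Let $\epsilon\in(0,1]$, and let $m$ be the least positive integer with $e^{m/(4\Lambda)}\ge60\Lambda H^2\kappa(m+1)$. Set
\[
\omega=\frac1{5\Lambda H},\qquad
\alpha=\frac{\epsilon^2}{64(1+\chi)H},\qquad
N=\Big\lceil\frac{4H\kappa(m+1)}{\alpha\omega}\log\frac{4\kappa}{\epsilon^2}\Big\rceil,
\]
and $\ell=t_{\mathrm{mix}}\big(1/(12N(m+1))\big)$. Then Algorithm \ref{alg} satisfies $|J-z_0^\top\theta^*|\le2\epsilon$ with probability at least $2/3$. It uses $\mathcal O(d)$ memory, $\mathcal O(d)$ time per step, and $\widetilde{\mathcal O}\big(\ell(1+\chi)\Lambda^3H^3\kappa/\epsilon^2\big)$ transitions.
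\end{theorem}

The matrix $A$ may be singular here. Medians of repeated runs raise the confidence, and runs from the $d$ coordinate vectors recover $\theta^*$.

\subsection{Lower Bounds}

Each lower bound uses two instances that differ only in their rewards. Their value functions are $0$ and some $\phi$ with values in $[0,1]$. So realizability holds with $|\cF|=2$, and also with one linear feature. The learner may know the dynamics and both policies. We say that the pair \emph{requires} $T_0$ transitions if every learner with $\Pr(\|\hat V-V\|_\pi\le\epsilon)\ge2/3$ on both instances has $T\ge T_0$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1/5]$. In each case below there is such a pair with $|r|\le1$ and $W\le\rho$.
\begin{enumerate}
\item[(a)] Let $P_b$ be any finite irreducible reversible chain, and let $\rho\ge2$. For all large enough $H$, a pair with this behavior chain requires $H^2/(113\,v(2/\rho)\,\epsilon^2)$ transitions.
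\item[(b)] Let $\rho\ge2$, $\tau\ge1$, $\Lambda=\rho^\tau$ and $H\ge4\Lambda$. A pair with expansion time $\tau$ and $\trel\le2$ requires $\rho\Lambda H^2/(113\,\epsilon^2)$ transitions.
\item[(c)] Let $\rho\ge9$, $\tau\ge2$ and $H\ge2\tau\log\rho$. A pair with expansion time $\tau$ requires $\frac12(\rho/3)^\tau$ transitions.
\item[(d)] Let $\zeta\in(0,1)$, $\rho\zeta>1$ and $H\ge2$. A pair with $\trel\le1/(1-\zeta)$ and $\sup_s\|P_b^t(s,\cdot)-\pi\|_{\mathrm{TV}}\le\rho^{-t}$ requires $\frac13\min\{\rho,(\rho\zeta)^2\}^{\lfloor H/2\rfloor}$ transitions.
\end{enumerate}
\end{theorem}

We now compare the upper and lower bounds.

\textbf{Small sets determine the cost.} Fix a finite reversible behavior chain and a large horizon. Consider the worst case over all problems with this chain, weights at most $\rho$, and a realizable class of two functions. By Theorem \ref{thm:lower}(a), Theorem \ref{thm:ope} and Proposition \ref{prop}(i), its sample complexity lies between
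\[
\Omega\Big(\frac{H^2}{v(2/\rho)\,\epsilon^2}\Big)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\Big(\frac{\trel\,\rho^2H^2}{v(1/(16\rho^2))\,\epsilon^2}\Big).
\]
Both ends are governed by the rarest set that the chain tends to retain, at two different retention levels.

\textbf{The expansion time replaces the horizon in the exponent.} Importance sampling over a full horizon can have variance $\rho^{\Omega(H)}$. For chains with expansion time $\tau$, with $\rho\ge2$, $|\cF|=2$ and $H\ge4\rho^\tau$, the minimax sample complexity is $\rho^{\tau+1}H^2/\epsilon^2$, up to factors logarithmic in this quantity. A two-state chain attains the lower bound, so large state spaces add no further difficulty. By Theorem \ref{thm:lower}(c), exponential dependence on $\tau$ is already unavoidable at horizons of order $\tau\log\rho$.

\textbf{The usual mixing time is not enough.} The pair in Theorem \ref{thm:lower}(d) has a mixing time independent of $H$, a feature with values in $[1/2,1]$, and $A>0$. It still needs exponentially many samples in $H$. If only the spectral gap $1-\zeta$ is known, there is a sharp threshold at $\rho\zeta=1$. Below it, Proposition \ref{prop}(ii) gives $\Lambda=\rho(1-\zeta)/(1-\rho\zeta)$, and the cost is quadratic in $H$. Above it, the cost is exponential.

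\section{Examples}

\textbf{Two states on which GTD fails.} This example is adapted from \cite{tvr}. There are two states, with features $1/2$ and $1$, and the action is the next state. The behavior policy is uniform and the target always picks the second state. Then $A=(5-6\gamma)/8$. At $\gamma=5/6$ the GTD objective is constant in the parameter. The states are independent, however, so $\tau=1$ and $\Lambda=\rho=2$. Theorems \ref{thm:ope} and \ref{thm:linear} apply for every $\gamma$.

\textbf{Contractive systems in any dimension.} Let $\mathcal S=\mathbb R^D$, and let the behavior dynamics be $s'=F(s)+a$ with $a\sim\mathcal N(0,I)$. The map $F$ is unknown and has Lipschitz constant $L_F\in(0,1)$. By Lemma \ref{lem:gauss}, this chain has expansion time $2/(1-L_F)$. Let the target draw $a\sim\mathcal N(b(s),I)$, where $b$ is any measurable map with $\|b(s)\|^2\le b_0^2\le1/5$. Then we may take $\chi=e^{b_0^2}-1$, and $-\log(1-2\chi)\le3b_0^2$. So Theorem \ref{thm:ope} holds with
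\[
\Lambda=\exp\big(6b_0^2/(1-L_F)\big),
\]
whatever the dimension and the function class. Already for $F(s)=L_Fs$ the transition density relative to $\pi$ is unbounded, so the condition of \cite{xie} fails.

\section{Conclusion}

Small-set expansion of the behavior chain suffices for off-policy evaluation with general function approximation, at the parametric rate and with polynomial dependence on the horizon. For reversible chains, it bounds the sample complexity from both sides. This suggests choosing behavior policies that do not linger in rarely visited regions.

Some questions remain open. Our lower bounds do not address the joint dependence on $\Lambda$ and $\log|\cF|$, or the factor $H^4$ for control. Algorithm \ref{alg} needs more samples than \eqref{eq:est}, and we have no efficient implementation of \eqref{eq:est} for nonlinear classes.

\section{Supplementary}\label{sec:supp}

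Section \ref{sec:lemmas} states the lemmas. Section \ref{sec:proofs} proves the main results from them, and Section \ref{sec:lemproofs} proves the lemmas.

\subsection{Lemmas}\label{sec:lemmas}

\begin{lemma}[Maximum principle]\label{lem:max}
Let the Markov kernel $P$ satisfy \eqref{eq:escape}, and let $u$ be bounded.
\begin{enumerate}
\item[(a)] For every $\lambda>0$ there are $\beta\in(0,1]$ and $c\in[0,\sup|u|]$ such that $y=\beta S_c(u)$ satisfies $|y|/\lambda\in\cK_\Lambda$ and
\[
\ip{|y|}{\,|u|-\gamma P|u|}\ge\lambda\Big(\frac{\|u\|_\Lambda}{H}-\lambda\Lambda\Big)+\|y\|_\pi^2 .
\]
\item[(b)] If $|u|\le|g|+\gamma P|u|$, then $\|u\|_\Lambda\le H\|g\|_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mom}
Suppose (G1) holds, $n\ge B$, and $Z(\xi)$ is square-integrable. With probability at least $1-2^{-B/2}$, the median of the $B$ group averages of $Z$ is within $32\sqrt{B\,\E[Z^2]/n}$ of $\E Z$.
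\end{lemma}

\begin{lemma}\label{lem:transfer}
Under Assumptions \ref{a:bounded} and \ref{a:sse}, the kernel $P_\mu$ satisfies \eqref{eq:escape}.
\end{lemma}

\begin{lemma}\label{lem:thin}
Under Assumption \ref{a:rel}, the kept transitions satisfy (G1).
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $F$ has Lipschitz constant $L_F\in(0,1)$, the chain $s'=F(s)+\mathcal N(0,I)$ has expansion time $2/(1-L_F)$.
\end{lemma}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Theorem \ref{thm:general}}

Every $y\in\cY_f$ satisfies $|y|\le1$. By (G2), the variable $Z=y\Delta(f,\xi)-y^2/2$ has mean
\[
L(f,y)=\ip{y}{f-\cT f}-\tfrac12\|y\|_\pi^2
\]
and second moment at most $(3\sigma/2)^2\|y\|_\pi^2$. There are at most $|\cF|^2(n+1)^2$ pairs $(f,y)$. Put $\eta=48\sigma\sqrt{B/n}$. By Lemma \ref{lem:mom} and a union bound, with probability at least $1-\delta$,
\[
|\hat L(f,y)-L(f,y)|\le\eta\|y\|_\pi\qquad\text{for all }f\in\cF,\ y\in\cY_f .
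\]
We work on this event.

Let $g\in\cF$ minimize $\|g-\cT g\|_\pi$, and call the minimum $e$. For all $y\in\cY_g$,
\[
\hat L(g,y)\le(e+\eta)\|y\|_\pi-\tfrac12\|y\|_\pi^2\le\tfrac12(e+\eta)^2 .
\]
Define $\Psi(y)=L(\hat f,y)-\eta\|y\|_\pi$. By the choice of $\hat f$,
\begin{equation}\label{eq:up}
\Psi(y)\le\tfrac12(e+\eta)^2\qquad\text{for all }y\in\cY_{\hat f}.
\end{equation}

Let $u=\hat f-g$. To bound $\|u\|_\Lambda$ we may assume that it is positive. Take the kernel $P$ that (G3) gives for $\hat f$ and $g$. Take $y=\beta S_c(u)$ from Lemma \ref{lem:max}(a) with $\lambda=\|u\|_\Lambda/(2H\Lambda)$. We have
\[
\hat f-\cT\hat f=u-(\cT\hat f-\cT g)+(g-\cT g).
\]
Since $yu=|y||u|$, it follows that
\begin{align*}
\Psi(y)&\ge\ip{|y|}{\,|u|-\gamma P|u|}-(e+\eta)\|y\|_\pi-\tfrac12\|y\|_\pi^2\\
&\ge\frac{\|u\|_\Lambda^2}{4H^2\Lambda}+\tfrac12\|y\|_\pi^2-(e+\eta)\|y\|_\pi
\ \ge\ \frac{\|u\|_\Lambda^2}{4H^2\Lambda}-\tfrac12(e+\eta)^2 .
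\end{align*}

Round $\beta$ down and $c$ up to multiples of $1/n$. Since $|u|\le1$, this gives $y'\in\cY_{\hat f}$ with $|y'|\le|y|$ and $|y-y'|\le2/n$. By (G2), $|\hat f-\cT\hat f|\le\sigma$ almost everywhere, so $\Psi(y')\ge\Psi(y)-2\sigma/n$. Comparing with \eqref{eq:up} gives
\[
\|\hat f-g\|_\Lambda\le2H\sqrt\Lambda\,\big(e+\eta+\sqrt{2\sigma/n}\big).
\]

Finally, let $P'$ be the kernel that (G3) gives for $g$ and $f^*$. Then $|g-f^*|\le|g-\cT g|+\gamma P'|g-f^*|$. Lemma \ref{lem:max}(b) and \eqref{eq:norms} give $\|g-f^*\|_\Lambda\le H\sqrt\Lambda\,e$. Add the two bounds and use $2\eta+2\sqrt{2\sigma/n}\le100\sigma\sqrt{B/n}$. \qed

\subsubsection{Proof of Theorem \ref{thm:ope}}

Condition (G1) is Lemma \ref{lem:thin}. For $f\in\cF$ we have $|f(s)-r-\gamma f(s')|\le2$, so (G2) holds with $\sigma=2\sqrt{1+\chi}$. Since $\cT f-\cT g=\gamma P_\mu(f-g)$, condition (G3) is Lemma \ref{lem:transfer}.

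By the Cauchy--Schwarz inequality, $(P_\mu u)^2\le(1+\chi)P_b(u^2)$. Stationarity then gives $\|P_\mu u\|_\pi\le\sqrt{1+\chi}\,\|u\|_\pi$. Therefore
\[
\|f-\cT f\|_\pi=\|(I-\gamma P_\mu)(f-V)\|_\pi\le2\sqrt{1+\chi}\,\|f-V\|_\pi .
\]
Theorem \ref{thm:general} and \eqref{eq:norms} complete the proof. \qed

\subsubsection{Proof of Corollary \ref{cor}}

We apply Theorem \ref{thm:general} on $\mathcal S\times\mathcal A$, with the distribution $\pi(s)\mu_b(a|s)$ and with $\rho\Lambda$ in place of $\Lambda$. Condition (G1) holds by Lemma \ref{lem:thin} or by independence, and (G2) holds with $\sigma=2$. For (G3), let $P$ be the state-action kernel of a policy that maximizes $|f-g|(s,\cdot)$. Then $|\cT f-\cT g|\le\gamma P|f-g|$.

To check \eqref{eq:escape}, take $w\in\cK_{\rho\Lambda}$ on $\mathcal S\times\mathcal A$ and let $\bar w(s)=\max_aw(s,a)$. Since $\mu_b\ge1/\rho$, we have $\|\bar w\|_1\le\rho$ and $\|\bar w\|_\pi^2\le\rho^2\Lambda$. Thus $\bar w/\rho\in\cK_\Lambda$ on $\mathcal S$. In case (a),
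\[
\ip{w}{Pw}\le\ip{\bar w}{P_b\bar w}\le\rho^2\Lambda\,\vartheta(\Lambda)\le\rho\Lambda .
\]
In case (b), $Pw\le\Lambda\|\bar w\|_1\le\rho\Lambda$ pointwise, which gives the same bound. Hence $u=\hat f-Q^*$ satisfies $\|u\|_{\rho\Lambda}\le200H\sqrt{\rho\Lambda B/n}$ with probability at least $1-\delta$.

Let $\mu^*$ be a deterministic optimal policy, and put $g(s)=|u(s,\mu^*(s))|+|u(s,\hat\mu(s))|$. Since $\hat\mu$ is greedy for $\hat f$,
\[
0\le V^*-V^{\hat\mu}\le g+\gamma P_{\hat\mu}(V^*-V^{\hat\mu}).
\]
The state kernel $P_{\hat\mu}$ satisfies \eqref{eq:escape}, because $P_{\hat\mu}\le\rho P_b$ in case (a) and $P_{\hat\mu}(s,\cdot)\le\Lambda\pi$ in case (b). Lemma \ref{lem:max}(b) gives $\|V^*-V^{\hat\mu}\|_\Lambda\le H\|g\|_\Lambda$.

For $w\in\cK_\Lambda$ and a deterministic policy $\mu'$, the function $w(s)\mathbf 1\{a=\mu'(s)\}/\mu_b(a|s)$ lies in $\cK_{\rho\Lambda}$. So $\|g\|_\Lambda\le2\|u\|_{\rho\Lambda}$, and
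\[
\|V^*-V^{\hat\mu}\|_\Lambda\le400H^2\sqrt{\rho\Lambda B/n}.
\]
Solving for $n$ proves both cases. \qed

\subsubsection{Proof of Theorem \ref{thm:linear}}

Each of the $N(m+1)$ reads follows a gap of $\ell$ steps that starts from a state with law $\pi$. Replacing the reads one at a time by independent ones changes their joint law by at most $1/12$ in total variation. By Markov's inequality, it therefore suffices to prove $\E(J-z_0^\top\theta^*)^2\le\epsilon^2$ for independent reads.

Fix a round and condition on its initial vector $z$. Put $u=\phi^\top z$, $c=(1-\omega)M$ and $y=S_c(u)$, regarded as a function of the state. Define
\[
G=\ip{y}{u-\gamma P_\mu u},\qquad Q=\ip{|y|}{|u|}=\|y\|_\pi^2+c\|y\|_1 .
\]
Both are functions of $M$. Let $\bar G$ and $\bar Q$ be their expectations over $M$.

\emph{Step 1: the threshold is usually high enough.} By Lemma \ref{lem:transfer} and scaling, $\ip{h}{P_\mu h}\le\max\{\|h\|_\pi^2,\Lambda\|h\|_1^2\}$ for all $h\ge0$. Since $|u|\le c+|y|$,
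\begin{equation}\label{eq:G}
G\ge\|y\|_\pi^2+\frac cH\|y\|_1-\gamma\max\{\|y\|_\pi^2,\Lambda\|y\|_1^2\}.
\end{equation}
Each probe $s^i$ satisfies $\pi(|u|>|u(s^i)|)\le1/(4\Lambda)$ with probability at least $1/(4\Lambda)$. So the event $\pi(|u|>M)\le1/(4\Lambda)$ fails with probability at most $e^{-m/(4\Lambda)}$.

We claim that $G\ge Q/(2H)$ on this event. If $\|y\|_\pi^2\ge\Lambda\|y\|_1^2$, then \eqref{eq:G} gives $G\ge Q/H$. Otherwise, splitting according to whether $|u|\le M$ gives
\[
\|y\|_1\le\omega M+\frac{\|y\|_\pi}{2\sqrt\Lambda}\le\omega M+\frac12\|y\|_1 .
\]
Then $\Lambda\|y\|_1\le2M/(5H)\le c/(2H)$, and the claim again follows from \eqref{eq:G}.

Off the event, $G\ge-2\|z\|^2$ and $Q\le\|z\|^2$. Hence
\begin{equation}\label{eq:Gbar}
\bar G\ge\frac{\bar Q}{2H}-3e^{-m/(4\Lambda)}\|z\|^2 .
\end{equation}

\emph{Step 2: the threshold is not too high.} Let $s^0\sim\pi$ be independent of the probes. If $|u(s^0)|\ge M$, then $|y(s^0)|\ge\omega|u(s^0)|$. By exchangeability,
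\begin{equation}\label{eq:Qbar}
\bar Q\ge\frac{\omega}{m+1}\,\E\max_{0\le i\le m}u(s^i)^2\ge q\|z\|^2,
\qquad q=\frac{\omega}{\kappa(m+1)} .
\end{equation}
The choice of $m$ gives $3e^{-m/(4\Lambda)}\le q/(4H)$. With \eqref{eq:Gbar}, this yields $\bar G\ge\bar Q/(4H)$.

\emph{Step 3: the remainder contracts.} Let $z^+$ be the updated vector. Since $\|y\|_\pi^2\le Q$ and $\alpha\le1/(16(1+\chi)H)$,
\[
\E[\|z^+\|^2\mid z]\le\|z\|^2-2\alpha\bar G+4(1+\chi)\alpha^2\bar Q\le\|z\|^2-\frac{\alpha\bar Q}{4H}.
\]
Write $\bar Q_t$ for the value of $\bar Q$ in round $t$. Summing this inequality, and separately iterating it with \eqref{eq:Qbar}, we obtain
\[
\sum_{t=1}^N\E\bar Q_t\le\frac{4H}\alpha,
\qquad
\E\|z_N\|^2\le e^{-\alpha qN/(4H)}\le\frac{\epsilon^2}{4\kappa}.
\]

\emph{Step 4: the estimate.} In each round, $J+z^\top\theta^*$ changes by $-\alpha y(s)\Delta(V,\xi)$. By the Bellman equation, this increment has conditional mean zero. Its conditional second moment is at most $4(1+\chi)\alpha^2\bar Q_t$. Also $\|\theta^*\|^2\le\kappa\|V\|_\pi^2\le\kappa$. Therefore
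\[
\E(J-z_0^\top\theta^*)^2\le2\cdot4(1+\chi)\alpha^2\cdot\frac{4H}\alpha+2\kappa\,\E\|z_N\|^2\le\epsilon^2 .
\]
The algorithm uses at most $N(m+1)(\ell+1)$ transitions, and $m=\mathcal O(\Lambda\log(2\Lambda H\kappa))$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

In each pair below, the two value functions are more than $2\epsilon$ apart in $\|\cdot\|_\pi$. A successful learner thus forces the laws of the two trajectories to be at total variation distance at least $1/3$.

\emph{The trap construction.} Let $P_b$ be a finite irreducible chain. Let $E$ be a nonempty set with $P_b(s,E)\ge1/\rho$ for every $s\in E$. The action is the next state, and $\mu_b=P_b$. Outside $E$ the target equals $\mu_b$. Inside $E$ it is $\mu_b$ conditioned on staying in $E$. Then $W\le\rho$.

Transitions from $E$ to $E$ pay $\pm1$, with mean $0$ in one instance and mean $5\epsilon/H$ in the other. All other rewards are zero. Let $T_E$ be the hitting time of $E$ under $P_b$. The nonzero value function is $\phi(s)=5\epsilon\,\E_s\gamma^{T_E}$. If $H\ge2\E_\pi T_E$, then $\gamma^t\ge1-t/H$ gives $\|\phi\|_\pi\ge5\epsilon/2$.

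Let $p_E=\pi(E)\ret(E)$. The Kullback--Leibler divergence of the second trajectory law from the first is at most $Tp_E(5\epsilon/H)^2$. By Pinsker's inequality it must be at least $2/9$. Hence
\begin{equation}\label{eq:trap}
T\ge\frac{H^2}{113\,p_E\,\epsilon^2}.
\end{equation}

\emph{Part (a).} Start with a set $E$ such that $\pi(E)=v(2/\rho)$ and $\ret(E)\ge2/\rho$. While some $s\in E$ has $P_b(s,E)<1/\rho$, delete it. By reversibility, a deletion lowers $p_E$ by at most $2\pi(s)P_b(s,E)<2\pi(s)/\rho$. So $p_E-2\pi(E)/\rho$ starts nonnegative and strictly increases. It is zero for the empty set, so the process stops at a nonempty set. Apply \eqref{eq:trap} to this set, for which $p_E\le v(2/\rho)$.

\emph{Part (b).} Take two states $0$ and $1$, with $\pi(1)=1/\Lambda$. Let $P_b$ stay put with probability $\zeta$ and otherwise resample from $\pi$, where $\zeta+(1-\zeta)/\Lambda=1/\rho$. Then $0\le\zeta\le1/2$, so $\trel\le2$.

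A density $w$ has $x=\|w\|_\pi^2\in[1,\Lambda]$ and $\ip{w}{P_bw}=1+\zeta(x-1)$. This affine function agrees with the concave function $x^{1-1/\tau}$ at $x=1$ and $x=\Lambda$. So the chain has expansion time $\tau$. For $E=\{1\}$ we have $P_b(1,E)=1/\rho$, $p_E=1/(\rho\Lambda)$ and $\E_\pi T_E\le2\Lambda$. Now apply \eqref{eq:trap}.

\emph{The ladder construction.} This is a version of the standard combination lock. Fix $b\in(1,\rho]$ and an integer $1\le K\le H/2$. The states are $0,\dots,K$, with $\pi(j)$ proportional to $b^{-j}$. The target always takes an action that moves $j$ to $j+1$, and $K$ to $0$. Thus $\pi P_\mu\le b\pi$.

The behavior policy takes this action with probability $1/\rho$. Otherwise it takes a second action, which draws the next state from
\[
\nu=\frac{\pi-\pi P_\mu/\rho}{1-1/\rho}.
\]
This is a distribution because $b\le\rho$. Then $\pi$ is stationary for $P_b$, and coupling at the first use of the second action gives $\|P_b^t(s,\cdot)-\pi\|_{\mathrm{TV}}\le\rho^{-t}$. For $f$ of mean zero,
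\begin{equation}\label{eq:gap}
\ip{f}{P_bf}=\frac1\rho\ip{f}{P_\mu f}\le\frac{\sqrt b}\rho\|f\|_\pi^2 .
\end{equation}

All rewards vanish, except that in one instance the target action at $K$ pays $1-\gamma^{K+1}$. The value function of that instance is $\phi(j)=\gamma^{K-j}\in[1/2,1]$. With this feature, $A=\pi(K)(1-\gamma^{K+1})>0$. The two trajectories agree until the target action is taken at $K$, which has probability at most $Tb^{-K}/\rho$. Hence
\begin{equation}\label{eq:ladder}
T\ge\rho\,b^K/3 .
\end{equation}

\emph{Part (c).} Let $X=(\rho/3)^\tau\ge\rho$, $b=4$ and $K=\lfloor\log_4(3X/4)\rfloor$. Then $1\le K\le H/2$ and $\min_j\pi(j)\ge\frac34\,4^{-K}\ge1/X$. So every density $w$ has $x=\|w\|_\pi^2\in[1,X]$. By \eqref{eq:gap}, $\ip{w}{P_bw}\le1+2(x-1)/\rho$. At $x=X$ the right side is at most $3X/\rho=X^{1-1/\tau}$. By concavity, the chain has expansion time $\tau$. Since $4^K\ge3X/16$, inequality \eqref{eq:ladder} gives $T\ge X/2$.

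\emph{Part (d).} Take $b=\min\{\rho,(\rho\zeta)^2\}$ and $K=\lfloor H/2\rfloor$ in \eqref{eq:gap} and \eqref{eq:ladder}. \qed

\subsubsection{Proof of Proposition \ref{prop}}

(i) For the first claim, use $w=\sqrt{\Lambda/\pi(E)}\,\mathbf 1_E\in\cK_\Lambda$.

For the second, let $w\in\cK_\Lambda$ and $E_a=\{w>a\}$. Then
\[
\ip{w}{P_bw}=\iint_{0<a<b}\big[\Pr(s\in E_a,s'\in E_b)+\Pr(s\in E_b,s'\in E_a)\big]\,da\,db .
\]
The integrand is always at most $2\pi(E_b)$. If $a>1/v(p)$, then $\pi(E_a)<v(p)$, so the integrand is also at most $2p\,\pi(E_a)$. Use the first bound where $a\le1/v(p)$ or $a<\sqrt p\,b$, and the second elsewhere. Since $\int\pi(E_b)\,db=\|w\|_1$ and $2\int b\,\pi(E_b)\,db=\|w\|_\pi^2$, we obtain
\[
\ip{w}{P_bw}\le\frac2{v(p)}+\sqrt p\,\|w\|_\pi^2+\sqrt p\,\|w\|_\pi^2 .
\]

(ii) Assumption \ref{a:rel} gives $\ip{w}{P_bw}\le\zeta\|w\|_\pi^2+(1-\zeta)\|w\|_1^2$.

(iii) By scaling, $\ip{w}{P_bw}\le\|w\|_1^{2/\tau}\|w\|_\pi^{2-2/\tau}\le\Lambda^{1-1/\tau}$ on $\cK_\Lambda$. Next let $f$ be bounded with mean zero, and take $w=1+tf$ with $t$ small. Then
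\[
1+t^2\ip{f}{P_bf}\le(1+t^2\|f\|_\pi^2)^{1-1/\tau}\le1+(1-1/\tau)t^2\|f\|_\pi^2,
\]
which is Assumption \ref{a:rel} with $\trel=\tau$.

(iv) Let $w$ be a density and $x=\|w\|_\pi^2$. Jensen's inequality under the measure $w^2\pi/x$ gives
\begin{equation}\label{eq:ent}
\operatorname{Ent}_\pi(w^2)=\E_\pi[w^2\log(w^2/x)]\ge x\log x .
\end{equation}
The logarithmic Sobolev inequality then yields $\ip{w}{P_bw}\le x(1-\tau^{-1}\log x)\le x^{1-1/\tau}$. For the second claim, Jensen's inequality under $w\pi$ gives $\E_\pi w^{1+a}\le x^a$. Hence $\ip{w}{P_bw}\le x^{2a/(1+a)}$. \qed

\subsection{Proof of lemmas}\label{sec:lemproofs}

\begin{proof}[Proof of Lemma \ref{lem:max}]
(a) Minimize the continuously differentiable function
\[
(c,\lambda')\mapsto c+\frac{\lambda'\Lambda}2+\frac{\E_\pi(|u|-c)_+^2}{2\lambda'}
\]
over $c\ge0$ and $\lambda'\ge\lambda$. It tends to infinity with $c+\lambda'$, so a minimizer exists. At a minimizer put $w=(|u|-c)_+/\lambda'$. The two partial derivatives are $1-\|w\|_1$ and $(\Lambda-\|w\|_\pi^2)/2$. The first-order conditions therefore say that $w\in\cK_\Lambda$ and
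\[
c\,(1-\|w\|_1)=0,\qquad(\lambda'-\lambda)(\Lambda-\|w\|_\pi^2)=0 .
\]
In particular $c>0$ forces $w\ne0$, so $c\le\sup|u|$.

Let $U=c+\lambda'\Lambda$. We have $|u|\le c+\lambda'w$, with equality where $w>0$. By the Cauchy--Schwarz inequality, $\ip{\tilde w}{|u|}\le U$ for all $\tilde w\in\cK_\Lambda$, so $\|u\|_\Lambda\le U$. By \eqref{eq:escape} and the first-order conditions,
\begin{align*}
\ip{w}{P|u|}&\le c\|w\|_1+\lambda'\ip{w}{Pw}\le U,\\
\ip{w}{|u|}&=c\|w\|_1+\lambda'\|w\|_\pi^2=U-\lambda(\Lambda-\|w\|_\pi^2).
\end{align*}
Therefore
\[
\ip{w}{|u|-\gamma P|u|}\ge\frac{\|u\|_\Lambda}H-\lambda\Lambda+\lambda\|w\|_\pi^2 .
\]
Multiply by $\lambda$ and take $\beta=\lambda/\lambda'$, so that $|y|=\lambda w$.

(b) The left side of the last display is at most $\ip{w}{|g|}\le\|g\|_\Lambda$. Let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
This combines the median-of-means argument with the standard bound for expander walks \cite{hoory}. Let $n_0=\lfloor n/B\rfloor\ge n/(2B)$. Summing the covariances, each group average has variance at most $2\E[Z^2]/n_0\le4B\,\E[Z^2]/n$. Call a group bad if its average deviates from $\E Z$ by more than $32\sqrt{B\,\E[Z^2]/n}$. By Chebyshev's inequality, a given group is bad with probability at most $1/256$.

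Let $R$ be the kernel of the sample chain and $\Pi$ the projection onto constants. Define
\[
(Df)(\xi)=\E\big[\mathbf 1\{\text{the first group is bad}\}\,f(\xi_{n_0})\mid\xi_1=\xi\big].
\]
In $L^2$ we have $\|D\|\le1$ and $\|D\Pi\|\le\|D1\|\le1/16$. Hence $\|DR\|\le\|D\Pi\|+\|R-\Pi\|\le1/8$.

The probability that $j$ specified groups are all bad is the mean of $O_1\cdots O_B1$. Here $O_i=DR$ for the specified groups and $O_i=R^{n_0}$ for the others. So this probability is at most $8^{-j}$. The median can fail only if at least $B/2$ groups are bad, which has probability at most $2^B8^{-B/2}=2^{-B/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $w\in\cK_\Lambda$ and $x=\ip{w}{P_bw}$. If $\vartheta(\Lambda)\le1/\rho$, then $\ip{w}{P_\mu w}\le\rho x\le\Lambda$.

Otherwise $\Lambda-x\ge2\chi\Lambda$. By stationarity, $\E(w(s')-w(s))^2=2(\|w\|_\pi^2-x)\le2(\Lambda-x)$. Since $\E[W-1\mid s]=0$ and $\E[(W-1)^2\mid s]\le\chi$,
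\[
\ip{w}{P_\mu w}-x=\E\big[w(s)(W-1)(w(s')-w(s))\big]\le\sqrt{2\chi\Lambda(\Lambda-x)}\le\Lambda-x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
The gaps are independent of the trajectory, so the kept transitions form a stationary Markov chain. Let $Z(\xi)$ be bounded with mean zero, and put $f(s)=\E[Z(\xi)\mid s]$. Given the current kept transition, the expected value of $Z$ at the next one is $g(s')$, where $g=\frac1k\sum_{j<k}P_b^jf$. The function $g$ has mean zero, and $(I-P_b)g=(f-P_b^kf)/k$. By Assumption \ref{a:rel},
\[
\|g\|_\pi^2\le\trel\ip{g}{(I-P_b)g}\le\frac{2\trel}k\|g\|_\pi\|f\|_\pi .
\]
Hence $\|g\|_\pi\le\|f\|_\pi/16\le\sqrt{\E Z^2}/16$. Bounded functions are dense in $L^2$, so (G1) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
We use the heat flow argument of \cite{chewi}. Say that a measure has constant $c$ if $\operatorname{Ent}(f^2)\le2c\,\E\|\nabla f\|^2$ for all smooth $f$. The law $\mathcal N(0,tI)$ has constant $t$. Constants add under convolution, are multiplied by $L_F^2$ under the map $F$, and pass to weak limits. So $\pi$ has constant $1/(1-L_F^2)$.

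Let $w$ be a bounded density. Let $\pi_t$ and $\nu_t$ be the laws of $F(s)+\mathcal N(0,tI)$ for $s\sim\pi$ and $s\sim w\pi$. Then $\pi_1=\pi$, and $\pi_t$ has constant $c_0+t$, where $c_0=L_F^2/(1-L_F^2)$. Put $w_t=d\nu_t/d\pi_t$ and $x_t=\E_{\pi_t}w_t^2$. Jensen's inequality gives $x_t\le\|w\|_\pi^2$. Both laws solve the heat equation, so integration by parts and \eqref{eq:ent} give
\[
\frac{dx_t}{dt}=-\E_{\pi_t}\|\nabla w_t\|^2\le-\frac{x_t\log x_t}{2(c_0+t)}\qquad(t>0).
\]
Integrating, $\log x_1\le\sqrt{c_0/(c_0+1)}\,\log\|w\|_\pi^2=L_F\log\|w\|_\pi^2$. Therefore
\[
\ip{w}{P_bw}=\ip{w_1}{w}\le\|w\|_\pi^{1+L_F},
\]
and $1+L_F=2-2/\tau$ for $\tau=2/(1-L_F)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amortila} P.~Amortila, A.~Huang, A.~Krishnamurthy, and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. In \emph{ICLR}, 2026. arXiv:2601.19030.

\bibitem{antos} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71, 2008.

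\bibitem{chenjiang} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. In \emph{ICML}, 2019.

\bibitem{chewi} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

\bibitem{duchi} J.~Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics}, 49, 2021.

\bibitem{foster} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022. arXiv:2111.10919.

\bibitem{goel} S.~Goel, R.~Montenegro, and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electronic Journal of Probability}, 11, 2006.

\bibitem{hoory} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43, 2006.

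\bibitem{hu} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023.

\bibitem{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In \emph{COLT}, 2024. arXiv:2403.17091.

\bibitem{kolter} J.~Z. Kolter. The fixed points of off-policy TD. In \emph{NIPS}, 2011.

\bibitem{liu} B.~Liu, J.~Liu, M.~Ghavamzadeh, S.~Mahadevan, and M.~Petrik. Finite-sample analysis of proximal gradient TD algorithms. In \emph{UAI}, 2015.

\bibitem{liu25} P.~Liu, L.~Zhao, S.~Agarwal, J.~Liu, A.~Huang, P.~Amortila, and N.~Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv preprint, 2025.

\bibitem{perdomo} J.~Perdomo, A.~Krishnamurthy, P.~Bartlett, and S.~Kakade. A complete characterization of linear estimators for offline policy evaluation. \emph{JMLR}, 24, 2023.

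\bibitem{stampacchia} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Annales de l'Institut Fourier}, 15, 1965.

\bibitem{gtd} R.~Sutton, H.~Maei, and C.~Szepesv\'ari. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. In \emph{NIPS}, 2008.

\bibitem{gtd2} R.~Sutton, H.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.

\bibitem{tkachuk} V.~Tkachuk, C.~Szepesv\'ari, and X.~Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.

\bibitem{tvr} J.~Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.

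\bibitem{uehara} M.~Uehara, J.~Huang, and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. In \emph{ICML}, 2020.

\bibitem{laan} L.~van der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

\bibitem{wang} Y.~Wang, W.~Chen, Y.~Liu, Z.-M. Ma, and T.-Y. Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. In \emph{NIPS}, 2017. arXiv:1809.08926.

\bibitem{xie} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.

\bibitem{zanette} A.~Zanette and M.~Wainwright. Bellman residual orthogonalization for offline reinforcement learning. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
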